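# Ultra-marginal Feature Importance in Closed Form: Three Axioms from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature importance score can support a scientific conclusion only if one knows what the score measures. Janssen, Guan, and Robeva proved that, for Gaussian data, their ultra-marginal feature importance (UMFI) satisfies three axioms concerning removed features, redundant features, and the causal graph. Their proof treats each axiom with a different tool. We give a shorter proof of the full theorem by computing the score. One application of the Pythagorean theorem expresses UMFI through two coefficients of determination, and all three axioms can be read from this expression. The proof covers singular covariance matrices and nonlinear redundant features. It also shows that Gaussian UMFI ranks features by their absolute correlation with the response.

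## 1 INTRODUCTION

Researchers who work with observational data often want to know which measurements are related to an outcome. Dependence among the measurements makes this difficult. A relevant feature can look useless because another feature repeats it, and an unrelated feature can look useful because it cancels noise elsewhere (Catav et al., 2021; Harel et al., 2022).

Ultra-marginal feature importance (UMFI) was proposed by Janssen et al. (2023) to address both problems. It first makes the other features independent of the feature of interest, and then measures the predictive power that this feature adds. Their main result, Theorem 3.1, states that UMFI computed by linear regression on Gaussian data satisfies an elimination axiom and a redundancy axiom. Under faithfulness, it also satisfies a blood relation axiom.

The original proof establishes that regression is an optimal preprocessing and then gives three separate arguments. First, elimination is derived from a supermodularity inequality for mutual information. Second, redundancy is handled by a lemma that compares classes of optimal preprocessings. Third, blood relation is obtained through conditional mutual information and the contraction and composition rules for conditional independence. We replace these arguments with the identity

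$$
U^{F,y}_\nu(x_i)=\frac a2\log\left(1+\frac{R^2(X_i)}{1-R^2(F)}\right), \tag{1}
$$

where $R^2(Z)$ is the fraction of the response's variance explained by $Z$, and $a>0$ is a scale factor. Removing a feature can only enlarge the denominator. A redundant feature changes neither numerator nor denominator. The numerator vanishes exactly when $X_i$ is independent of the response. The proof needs no information inequality, chain rule, or conditional independence calculus.

Section 2 fixes notation and recalls the axioms. Section 3 proves the identity and the theorem. Section 4 gives two examples that show why the preprocessing must be specified, and Section 5 discusses limitations.

### Related Work

The method, the axioms, and the theorem are those of Janssen et al. (2023), who took the elimination axiom from Catav et al. (2021). We keep three elements of their treatment: the regression residuals, the reuse of a preprocessing after a redundant feature is added, and the final d-separation step. None of their results is assumed.

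The ingredients of (1) are classical. Splitting a regression into orthogonal parts underlies the theorem of Frisch and Waugh (1933), and Wurm and Fisicaro (2014) discuss the effects of residualizing predictors. The closest calculation is that of Barrett (2015, Section 3). He observes that uncorrelated Gaussian predictors explain additive amounts of variance, and that the logarithm turns this additivity into informational synergy. Subtracting two of his formulas gives (1) for two uncorrelated features. Gurushankar et al. (2022) find, as a log-determinant, the most information about a target that a jointly Gaussian representation can keep while being independent of a protected variable. In our setting, their maximizer spans the same space as the regression residuals.

Our contribution is the observation that this kind of calculation evaluates UMFI and thereby proves the whole theorem. We know of no earlier proof besides the original one.

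## 2 AXIOMS FOR FEATURE IMPORTANCE

### 2.1 Background and Notation

Let $F=\{x_1,\dots,x_p\}$ be a feature set and $y$ a real response. The corresponding random variables are $X_1,\dots,X_p,Y$, and $F$ also denotes the vector $(X_1,\dots,X_p)$. We write $\mathcal I(F)$ for the set of functions of $F$, and $\sigma(Z)$ for the $\sigma$-field generated by $Z$. All functions and their inverses are understood to be measurable, and null sets are ignored.

For any random vector $Z$, let

$$
R^2(Z)=\frac{\operatorname{Var}\mathbb E[Y\mid Z]}{\operatorname{Var}Y},
$$

with $R^2=0$ if $Y$ is constant. Both $R^2(Z)$ and the mutual information $I(Y;Z)$ depend on $Z$ only through $\sigma(Z)$.

We center all Gaussian variables and use the inner product $\mathbb E[AB]$. Let $L(Z)$ be the linear span of the coordinates of $Z$. Two textbook facts are needed: jointly Gaussian vectors are independent if and only if they are uncorrelated, and a normal variable of variance $s>0$ has entropy $\frac12\log(2\pi e s)$ (Cover and Thomas, 2006).

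Suppose that $(Y,Z)$ is Gaussian, and let $P$ be the orthogonal projection of $Y$ onto $L(Z)$. By the first fact, $Y-P$ is independent of $Z$. Given $Z$, the response is therefore normal with mean $P$ and variance $\|Y\|^2-\|P\|^2$. With the second fact, this gives the familiar formulas

$$
R^2(Z)=\frac{\|P\|^2}{\|Y\|^2},\qquad I(Y;Z)=-\frac12\log\bigl(1-R^2(Z)\bigr). \tag{2}
$$

The information is infinite when $R^2(Z)=1$. The covariance matrix of $Z$ may be singular.

Finally, $G$ is a directed acyclic graph on $X_{full}\cup\{Y\}$, where $X_{full}$ contains the features and possibly unobserved variables. The distribution obeys the *global Markov property*: d-separation in $G$ implies conditional independence. It is *faithful* if the converse also holds. By definition, two vertices are d-separated by the empty set when every path between them contains a collider $\to\bullet\leftarrow$ (Pearl, 2009).

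### 2.2 Axioms

Janssen et al. (2023) ask the following of a score $Imp^{F,y}_\nu(x_i)\ge0$.

1. **Elimination.** If $i\ne j$, then $Imp_\nu^{F\setminus\{x_j\},y}(x_i)\le Imp_\nu^{F,y}(x_i)$.

2. **Invariance under redundant information and symmetry under duplication (IRI & SD).** Let $\hat x\in\mathcal I(F)$ and $F'=F\cup\{\hat x\}$. Then $Imp_\nu^{F',y}(x_i)=Imp_\nu^{F,y}(x_i)$ for all $x_i\in F$. If $\hat x$ is a *duplicate* of $x_j$, meaning that $\hat x=h(x_j)$ for a bijection $h$, then also $Imp_\nu^{F',y}(\hat x)=Imp_\nu^{F',y}(x_j)$.

3. **Blood relation.** $Imp_\nu^{F,y}(x_i)>0$ if and only if $X_i$ and $Y$ are *blood related*. This means that they are joined in $G$ by a directed path or by a path through a common ancestor. Both cases have the form
$$
X_i\leftarrow\cdots\leftarrow C\to\cdots\to Y, \tag{3}
$$
where $C$ may be an endpoint.

## 3 ULTRA-MARGINAL FEATURE IMPORTANCE IN CLOSED FORM

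The next two definitions are due to Janssen et al. (2023).

**Definition 1.** A preprocessing $S$ of $F$ with respect to $x_i$ is *optimal* if $S\in\mathcal I(F)$, $S$ is independent of $X_i$, and $I(Y;S,X_i)=I(Y;F)$.

**Definition 2.** For an evaluation function $\nu:\mathcal I(F)\to\mathbb R_{\ge0}$ and a preprocessing $S^F_{x_i}$, the UMFI of $x_i$ is
$$
U^{F,y}_\nu(x_i)=\nu\bigl(S^F_{x_i}\cup\{x_i\}\bigr)-\nu\bigl(S^F_{x_i}\bigr).
$$

For Gaussian data, *preprocessing by linear regression* takes

$$
S^F_{x_i}=(X_k-\beta_kX_i)_{k\ne i},
$$

where $\beta_kX_i$ is the orthogonal projection of $X_k$ onto $L(X_i)$. If adding a redundant feature $\hat x$ destroys joint Gaussianity, the old residuals are retained. That is, $S^{F'}_{x_i}=S^F_{x_i}$, and $S^{F'}_{\hat x}=S^F_{x_j}$ for a duplicate of $x_j$. The original proof makes the same selection, and Section 4.1 shows why one cannot simply regress the new feature too.

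**Theorem 3.1.** *Let $(F,Y)$ be jointly Gaussian, and let the evaluation function be $\nu(\cdot)=aI(Y;\cdot)+b$ with $a>0$. Then preprocessing by linear regression is optimal, and the resulting score is given by (1). This score satisfies (i) the elimination axiom and (ii) the IRI & SD axiom. If the distribution of $(X_{full},Y)$ is faithful to $G$, it also satisfies (iii) the blood relation axiom.*

*Proof.* Put $S=S^F_{x_i}$. Each feature is a multiple of $X_i$ plus a residual orthogonal to $X_i$, so we have the orthogonal sum

$$
L(F)=L(X_i)\oplus L(S). \tag{4}
$$

Thus $S$ is independent of $X_i$ by Gaussianity, while $F$ and $(S,X_i)$ are linear functions of each other. Hence $S$ is optimal.

Projecting $Y$ onto (4), the Pythagorean theorem gives $R^2(F)=R^2(X_i)+R^2(S)$. Since $\nu(F)$ is finite, $R^2(F)<1$. Now (2) yields

$$
U^{F,y}_\nu(x_i)=a\bigl[I(Y;F)-I(Y;S)\bigr]=\frac a2\log\frac{1-R^2(F)+R^2(X_i)}{1-R^2(F)},
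$$

which is (1).

(i) Elimination. Removing $x_j$ can only shrink $L(F)$, and hence $R^2(F)$, while $R^2(X_i)$ stays fixed. So the right side of (1) cannot increase.

(ii) IRI & SD. We have $\sigma(F')=\sigma(F)$, and $\sigma(\hat X)=\sigma(X_j)$ for a duplicate. The right side of (1) involves the feature set and the feature of interest only through their $\sigma$-fields, so both claims follow once (1) holds for $F'$. If $(F',Y)$ is Gaussian, this was just proved. Otherwise, Definitions 1 and 2 also involve only these $\sigma$-fields, so the retained residuals are still optimal and give the old scores. Thus (1) holds again.

(iii) Blood relation. By (1), the score is positive exactly when $X_i$ and $Y$ are correlated, that is, dependent. By the Markov property and faithfulness, this happens exactly when some path from $X_i$ to $Y$ has no collider. A path has no collider exactly when no forward arrow is followed by a backward arrow, that is, when it has the form (3). ∎

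The identity gives more than the axioms. Since $R^2(X_i)=\operatorname{Corr}(X_i,Y)^2$ and all features share the same denominator, Gaussian UMFI ranks features by absolute marginal correlation. The elimination inequality is strict exactly when $R^2(X_i)>0$ and $R^2(F\setminus\{x_j\})<R^2(F)$. If one evaluates with $\nu=R^2$ instead, the Pythagorean step gives $U^{F,y}_\nu(x_i)=R^2(X_i)$, and the same arguments prove all three axioms.

The retention of residuals can also be replaced by a single rule that never distinguishes old features from new ones. Supplement A gives this rule and extends the formula to noiseless and vector responses. The proof above does not depend on that material.

## 4 EXAMPLES

Both examples use $\nu=I(Y;\cdot)$ and independent standard normal variables $X_1,X_2,\epsilon$. They show that two broader readings of the theorem are false.

### 4.1 Nonlinear Redundancy

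Consider
$$
F=\{x_1\},\qquad Y=X_1+\epsilon,\qquad \hat X=X_1^2-1.
$$
By (1), the score of $x_1$ is $\frac12\log2$. Since $\hat X$ is uncorrelated with $X_1$, regressing it on $X_1$ returns $\hat X$ itself. This is not an optimal preprocessing, because it depends on $X_1$. Using it would give the score $\frac12\log2-I(Y;\hat X)$, which is strictly smaller because $\operatorname{Cov}(Y^2,\hat X)=2$. So IRI fails if nonlinear redundant features are regressed along with the others.

### 4.2 Other Optimal Preprocessings

Consider
$$
F=\{x_1,x_2\},\qquad Y=X_2+\epsilon,\qquad S=\operatorname{sign}(X_1)X_2.
$$
The distribution is faithful to the graph whose only edge is $X_2\to Y$. Given $X_1$, the variable $S$ is standard normal, and $(S,X_1)$ determines $F$. Thus $S$ is optimal for $x_1$. However, $\mathbb E[Y\mid S]=0$ whereas $\mathbb E[Y\mid S,X_1]=X_2$, so the resulting score $I(Y;X_1\mid S)$ is positive. Optimality alone therefore does not give the blood relation axiom, even for Gaussian data.

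## 5 CONCLUSION

We proved the main theorem of Janssen et al. (2023) by evaluating UMFI exactly. The orthogonal sum (4) gives both the optimality of linear regression and the formula (1), from which each axiom follows in a few lines.

The argument has two limitations. First, it concerns population quantities, as does the original theorem, and says nothing about estimation error. Second, the formula relies on Gaussianity. The information-theoretic tools of Janssen et al. also support supplementary results under other assumptions, which we do not reprove. It would be useful to find non-Gaussian families in which UMFI can be computed explicitly and ranks features differently from marginal association.

## A Additional information about the closed form

Throughout this supplement, $(F,Y)$ is Gaussian and $S=S^F_{x_i}$.

### A.1 A preprocessing that requires no selection

Let $T=\mathbb E[Y\mid F]-\mathbb E[Y\mid X_i]$, the difference of two linear regression fits. By (4), $T$ is the projection of $Y$ onto $L(S)$. It is therefore a function of $F$ that is independent of $X_i$, and $R^2(T)=R^2(S)$. The subspace $L(T,X_i)$ of $L(F)$ contains $\mathbb E[Y\mid F]$, so $R^2(T,X_i)=R^2(F)$. By (2), $T$ is optimal and gives the score (1).

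The definition of $T$ involves only $\sigma(F)$ and $\sigma(X_i)$. Adding any redundant feature, or replacing $x_i$ by any duplicate, therefore produces the same random variable $T$.

### A.2 Noiseless responses

If $R^2(F)=1$, then $I(Y;F)$ is infinite and Definition 2 does not apply. One may instead define the score as $aI(Y;X_i\mid S)$, which agrees with Definition 2 in the finite case. By (4), we now have $Y=\mathbb E[Y\mid S]+\mathbb E[Y\mid X_i]$. Since $S$ is independent of $X_i$, the score equals $aI(\mathbb E[Y\mid X_i];X_i)$. This is zero if $R^2(X_i)=0$ and infinite otherwise. Hence (1) holds with the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, and the proofs of (i)–(iii) are unchanged.

### A.3 Vector responses

Let $Y$ be a vector, with linearly dependent coordinates discarded, and let $\Sigma_Z$ be the covariance matrix of $Y-\mathbb E[Y\mid Z]$. For Gaussian $(Y,Z)$, Equation (2) becomes

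$$
I(Y;Z)=\frac12\log\frac{\det\operatorname{Cov}(Y)}{\det\Sigma_Z}.
$$

Finiteness of $\nu(F)$ thus makes $\Sigma_F$ invertible. Equation (4) gives $\Sigma_S=\Sigma_F+cc^{\top}$, where $c=\operatorname{Cov}(Y,X_i)/\|X_i\|$, or $c=0$ if $X_i$ is constant. Consequently,

$$
U^{F,y}_\nu(x_i)=\frac a2\log\bigl(1+c^{\top}\Sigma_F^{-1}c\bigr).
$$

Removing a feature can only increase $\Sigma_F$ in the positive semidefinite order. The matrices $\Sigma_F$ and $cc^\top=\operatorname{Cov}(\mathbb E[Y\mid X_i])$ depend only on $\sigma(F)$ and $\sigma(X_i)$, and $c=0$ exactly when $X_i$ is independent of $Y$. The three axioms follow as before.
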